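\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\rr}{\mathsf r}
\newcommand{\bb}{\mathsf b}
\title{Identification of a two-colored urn from its last draw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a two-colored urn in which each color is drawn with probability proportional to an arbitrary weight depending on its own count. The urn is run until its composition leaves a given finite down-set, for instance for a fixed number of draws. We prove that the law of the last step determines all the weights up to a common factor, and that every positive law on the possible last steps occurs. The correspondence is an analytic diffeomorphism, with Lipschitz bounds which depend only on the probabilities of the two single-colored paths. These bounds allow us to treat infinite paths: every positive law on the nonnegative integers is the law of the count of the losing color in exactly one symmetric strongly reinforced urn. This also holds with more than two colors. We deduce a nonparametric estimator of the weights from final scores and find its exact rate. For experiments in which ants choose between two branches, our results show that one histogram of final counts can always be fitted exactly, by a continuum of models, whereas two consecutive histograms are fitted by exactly one.
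\end{abstract}

\section{Introduction}

In the urn of \citet{Polya}, a color becomes more likely each time it is drawn. A classical generalization replaces the number of balls by an arbitrary function of that number. Let $R_k$ and $B_k$ count the red and black balls among the first $k$ draws, and let $(u_i)_{i\ge0}$ and $(v_j)_{j\ge0}$ be positive weights. Given the past, the next ball is red with probability
\begin{equation}\label{eq:model}
\frac{u_{R_k}}{u_{R_k}+v_{B_k}}\;.
\end{equation}
The urn is \emph{symmetric} if $u=v$, and we then write $w$ for the common sequence. \citet{Deneubourg} described the passage of ants through a fork by the symmetric urn with
\begin{equation}\label{eq:ants}
w_i=(c+i)^\alpha\;,\qquad \alpha,c>0\;.
\end{equation}

\citet{LGS} estimate $(\alpha,c)$, and more generally any regular finite-dimensional parameter, from independent paths in which every choice is recorded. They contrast their method with the calibration used in ethology, where a model is adjusted to an aggregate plot, and they warn that calibration may overfit. They also suggest that their histogram of final proportions could come from a mixture of behaviors. Both remarks lead to the question studied here. If only the end of each experiment is kept, which laws can the model~\eqref{eq:model} produce, and what do these laws say about the weights?

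We answer this question for every bounded monotone stopping rule. The law of the last step is arbitrary, and it determines the weights (Theorem~\ref{theo:main}). In the symmetric model with $n$ ants, for example, it suffices to record in each experiment how many ants took the branch that the last ant did not take. The law of this single number may be any positive law on $\{0,\dots,n-1\}$, and it determines $w_0,\dots,w_{n-1}$ up to a factor. If $\sum_i1/w_i<\infty$, one color is drawn only finitely many times \citep[see][Appendix]{Davis}. We show that the law of its count may be any positive law on $\N=\{0,1,\dots\}$, and that it determines the whole sequence $w$ up to a factor.

Earlier work on the count $L$ of the losing color goes from the weights to the law. Its tail was studied by \citet{CotarLimic}, \citet{Oliveira} and \citet{Zhu}. The most general result we know is Theorem~3.1 of \citet{GG}, by which $w_i\PP(L=i)$ converges to a positive constant. The law of $L$ was thus known to determine the weights up to asymptotic equivalence. For urns whose choice function depends on the proportion of the colors, \citet{Franchini} studies an inverse problem for the large deviation rate of the final proportion. We know of no earlier exact existence or uniqueness theorem for the model~\eqref{eq:model}.

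There are related theorems for other models. A law on the integers can be represented as the law of one birth process at a fixed time \citep[see][]{Faddy}. That problem is triangular, and the rates are found one after the other. In an urn, the observation time itself depends on the unknown rates. \citet{EHJT} construct a time-homogeneous generalized diffusion with a prescribed law at a fixed time, by a degree argument followed by a compactness argument; our existence proof for infinite paths has a similar second step. Our conclusion that final data cannot refute the model is an analogue of the theorem of \citet{Tsiatis} on competing risks. Finally, the inversion of choice probabilities in random utility models rests on the fact that improving one alternative harms all the others \citep[see][]{HotzMiller,BGH,Cotton}. We borrow the idea of using such a sign pattern, although the Jacobian matrix of our problem does not have it (Remark~\ref{rem:signs}). The main step of our proof is that the pattern appears after summing the rows, dividing by the densities of ties, and taking differences again.

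Section~\ref{sec:results} contains the identification theorem, the resulting estimator and an extension to several colors. Section~\ref{sec:ants} draws the consequences for experiments with ants, and Section~\ref{sec:conclusion} discusses the limits of the results. All proofs are gathered in Section~\ref{sec:proofs}.

\section{Identification of the weights}\label{sec:results}

A \emph{finite design} is a finite nonempty set $D\subset\N^2$ such that $(i,j)\in D$ implies $(i',j')\in D$ for $0\le i'\le i$ and $0\le j'\le j$. The experiment starts at $(R_0,B_0)=(0,0)$ and stops at the first time $\sigma$ such that $(R_\sigma,B_\sigma)\notin D$. The triangle $\{i+j<n\}$ gives paths of length $n$. The square $\{0,\dots,m-1\}^2$ gives a \emph{race to $m$}, which ends when one color has been drawn $m$ times.

Let $m=\#\{i:(i,0)\in D\}$ and $m'=\#\{j:(0,j)\in D\}$. The experiment involves only the weights $u_0,\dots,u_{m-1}$ and $v_0,\dots,v_{m'-1}$. Introduce the set of symbols
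\[
E=\{\rr_0,\dots,\rr_{m-1},\bb_0,\dots,\bb_{m'-1}\}\;.
\]
The \emph{outcome} $Y\in E$ records the color which is not drawn at the last step, together with its count:
\[
Y=\begin{cases}\rr_i&\text{if the last ball is black and }R_\sigma=i\;,\\ \bb_j&\text{if the last ball is red and }B_\sigma=j\;.\end{cases}
\]
Knowing $Y$ is equivalent to knowing the step by which the path leaves $D$.

We also consider the \emph{infinite design} $D=\N^2$, with $m=m'=\infty$. In that case we always assume that $\sum_i1/u_i$ and $\sum_j1/v_j$ are finite. By Rubin's theorem \citep[Appendix]{Davis}, almost surely exactly one color is drawn finitely many times. We set $Y=\rr_i$ if this color is red and is drawn $i$ times, and we define $Y=\bb_j$ similarly.

Let $\Delta$ be the set of positive laws on $E$, that is, those which charge every point, and let $\|\cdot\|$ be the $\ell^1$ norm. Multiplying all the weights by the same constant does not change the model. We therefore normalize them so that
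\[
x(\rr_i)=1/u_i\;,\qquad x(\bb_j)=1/v_j
\]
defines an element $x$ of $\Delta$. Let $\Phi(x)$ be the law of $Y$. For a law $p$ on $E$, put
\[
\kappa(p)=p(\rr_0)\,p(\bb_0)\;.
\]
If $p=\Phi(x)$, this is the product of the probabilities of the two single-colored paths.

\subsection{Main result}

\begin{theorem}\label{theo:main}
Let $D$ be a finite design or the infinite design.
\begin{enumerate}[(i)]
\item The map $\Phi$ is a bijection of $\Delta$ onto itself. If $D$ is finite, it is a real analytic diffeomorphism.
\item Let $p=\Phi(x)$, $q=\Phi(y)$ and $\kappa=\min\{\kappa(p),\kappa(q)\}$. Then
\begin{gather}
\kappa^{2}\|p-q\|\le\|x-y\|\le\kappa^{-7}\|p-q\|\;,\label{eq:lip}\\
\kappa(p)\,x(e)\le p(e)\le\kappa(p)^{-1}x(e)\;,\qquad e\in E\;.\label{eq:comp}
\end{gather}
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof-main}. We have not tried to optimize the exponents. What matters is that the constants do not involve the size or the shape of $D$.

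If $D$ is invariant under the exchange of the coordinates, we denote by $L$ the count of the color which is not drawn at the last step, or of the losing color if $D=\N^2$. Thus $L=i$ if $Y\in\{\rr_i,\bb_i\}$.

\begin{corollary}\label{cor:sym}
For such a design, every positive law on $\{i\in\N:i<m\}$ is the law of $L$ for a symmetric urn, whose weights $(w_i)_{i<m}$ are unique up to a factor.
\end{corollary}

The next result describes what is lost if the color of the last ball is not recorded.

\begin{corollary}\label{cor:final}
Let $D$ be a finite design with $s$ maximal elements for the coordinatewise order. For every positive law on the possible values of $(R_\sigma,B_\sigma)$, the set of $x\in\Delta$ which produce this law is diffeomorphic to $(0,1)^{s-1}$. Hence the final composition identifies the weights $(u,v)$ if and only if $D$ is a rectangle.
\end{corollary}

Both corollaries are proved in Section~\ref{sec:proof-cor}.

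\subsection{Nonparametric calibration}

Let $Y_1,\dots,Y_N$ be the outcomes of $N$ independent experiments with parameter $x$, and let $p=\Phi(x)$. Fix any $\pi\in\Delta$, whose only role is to fill the empty cells, and define
\[
\hat p_N=\frac1{N+1}\Big(\pi+\sum_{j=1}^N\delta_{Y_j}\Big)\;,\qquad \hat x_N=\Phi^{-1}(\hat p_N)\;.
\]
By Theorem~\ref{theo:main}, this estimator is well defined for every sample.

\begin{theorem}\label{theo:estim}
\ \begin{enumerate}[(i)]
\item Almost surely $\|\hat x_N-x\|\to0$. There are positive constants $C_1,C_2,N_0$, depending only on $\kappa(p)$, such that for $N\ge N_0$,
\[
C_1r_N\le\E\|\hat x_N-x\|\le C_2r_N\;,\qquad r_N=\sum_{e\in E}\min\big\{x(e),\sqrt{x(e)/N}\big\}\;.
\]
\item If $D$ is finite, then $\sqrt N(\hat x_N-x)$ converges weakly to $d\Phi(x)^{-1}\zeta$, where $\zeta$ is centered Gaussian with covariance $\mathrm{diag}(p)-pp^\top$ and the differential acts on vectors with zero sum. The limiting covariance is the Cram\'er--Rao bound for the observation of $Y$.
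\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof-estim}. For a finite design, $\Phi$ is evaluated by a forward recursion over $D$. The theorem also gives a way to invert it: for any starting point $y(0)\in\Delta$, the solution of $y'(t)=d\Phi(y(t))^{-1}\{\hat p_N-\Phi(y(0))\}$ exists on $[0,1]$ and satisfies $y(1)=\hat x_N$.

\subsection{Generalization}

Consider now $d\ge2$ colors, where a color which has been drawn $i$ times has weight $w_i$. We run a race to $m$, with $2\le m\le\infty$. If $m=\infty$, we assume that $\sum_i1/w_i<\infty$, and the winner is the only color drawn infinitely often. Let $L$ be the final count of a color chosen uniformly among the $d-1$ losers.

\begin{theorem}\label{theo:colors}
Every positive law on $\{i\in\N:i<m\}$ is the law of $L$ for a sequence $(w_i)_{i<m}$ as above, and this sequence is unique up to a factor.
\end{theorem}

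The proof is given in Section~\ref{sec:proof-colors}.

\section{Application to the choice of a branch by ants}\label{sec:ants}

\subsection{Paths of fixed length}

In the experiment of \citet{LGS}, $n=100$ ants cross a fork one at a time, and $R_k$ is the number of the first $k$ ants which take the right branch. We compare what can be learned from the law of $R_n$ with what can be learned from the two marginal laws of $R_{n-1}$ and $R_n$.

\begin{corollary}\label{cor:hist}
Let $n\ge3$.
\begin{enumerate}[(i)]
\item Let $\nu$ be a positive law on $\{0,\dots,n\}$ with $\nu(i)=\nu(n-i)$. The normalized symmetric weights for which $R_n$ has law $\nu$ form a set diffeomorphic to an open cube of dimension $\lfloor(n-1)/2\rfloor$. For $1\le i<n/2-1$, the ratio $w_{n-1-i}/w_i$ takes every value in $(0,\infty)$ on this set.
\item Let $G$ and $H$ be the distribution functions of laws on $\{0,\dots,n-1\}$ and $\{0,\dots,n\}$. They are those of $R_{n-1}$ and $R_n$ for some weights $(u_i,v_i)_{i<n}$ if and only if
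\begin{equation}\label{eq:interlace}
0<H(0)<G(0)<H(1)<G(1)<\dots<H(n-1)<G(n-1)=1\;.
\end{equation}
The weights are then unique up to a common factor, and $u=v$ if both laws are symmetric.
\end{enumerate}
\end{corollary}

The proof is given in Section~\ref{sec:proof-cor}. Statement~(i) gives a precise form to the warning about overfitting. For $n=100$, any positive symmetric histogram is fitted exactly by a $49$-dimensional family of urns. In some of them an ant facing the counts $(1,98)$ almost always follows the majority, and in others it almost always avoids it. Statement~(ii) shows that the preceding histogram removes all ambiguity.

\begin{remark}
Condition~\eqref{eq:interlace} holds for any process of binary choices which gives positive probability to all paths of length $n$. This covers mixtures of urns, as well as such models with random deposits or evaporation of the pheromone. Each of these processes has the same last two histograms as exactly one urn~\eqref{eq:model}. Unless the form of the weights is restricted, these histograms cannot provide evidence of heterogeneity.
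\end{remark}

\subsection{Races and selection of a branch}

If only final counts can be measured, Corollary~\ref{cor:final} suggests a change of protocol: stop each trial when one branch has been crossed $m$ times. The law of the final score then identifies all the weights involved. In particular it identifies $(\alpha,c)$ in~\eqref{eq:ants} as soon as $m\ge3$, since $w_1/w_0$ and $w_2/w_0$ determine this pair \citep[see][]{LGS}.

When $\alpha>1$ in~\eqref{eq:ants}, one branch is eventually abandoned. By Corollary~\ref{cor:sym}, the law of the number of ants which ever take it distinguishes this model from every other symmetric urn, parametric or not. Splitting the sum $r_N$ at the index $N^{1/\alpha}$ in Theorem~\ref{theo:estim} gives, for the infinite design,
\[
\E\|\hat x_N-x\|\asymp
\begin{cases}
N^{-1+1/\alpha}&\text{if }1<\alpha<2\;,\\
N^{-1/2}\log N&\text{if }\alpha=2\;,\\
N^{-1/2}&\text{if }\alpha>2\;.
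\end{cases}
\]
For $\alpha>2$, the entire sequence of reciprocal weights is thus recovered at the parametric rate from the final scores.

\section{Concluding remarks}\label{sec:conclusion}

The law of the last step is a system of free coordinates for the model~\eqref{eq:model}. It is always sufficient to identify the weights, and for the same reason it is never sufficient to test the model. A test requires more data, such as a third histogram, or a parametric assumption.

Identifiability does not mean that complete paths are useless. When the reinforcement is weak and the design is large, $\kappa(p)$ is very small and the bound~\eqref{eq:lip} is poor. For a sample of fifty paths, a parametric likelihood method remains the natural choice.

Corollary~\ref{cor:hist}(i) concerns unrestricted weights. We have not determined whether one histogram of fixed length $n\ge4$ always identifies $(\alpha,c)$ within the family~\eqref{eq:ants}. Nor have we treated three or more colors with different weight sequences.

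\section{Proofs}\label{sec:proofs}

We use the following standard facts. Convolutions of log-concave densities are log-concave, and so are their survival functions. If $g$ is log-concave and $t\ge0$, then on the set $\{g>0\}$,
\begin{equation}\label{eq:lc}
z\mapsto\frac{g(z-t)}{g(z)}\ \text{ is nondecreasing,}\qquad z\mapsto\frac{g(z+t)}{g(z)}\ \text{ is nonincreasing.}
\end{equation}
The letter $\xi$, with or without an index, denotes independent standard exponential variables. Since $\xi_l+\xi$ has density $te^{-t}$, every bounded measurable function $\chi$ satisfies
\begin{equation}\label{eq:bias}
\E[\xi_l\,\chi(\xi_l)]=\E[\chi(\xi_l+\xi)]\;.
\end{equation}

\subsection{Distribution of the outcome}

In this subsection and the next one, $D$ is finite. We use Rubin's construction \citep[Appendix]{Davis}. Put $\tau_e=x(e)\xi_e$ for $e\in E$, and
\[
S_i=\sum_{a<i}\tau_{\rr_a}\;,\qquad S'_j=\sum_{a<j}\tau_{\bb_a}\;.
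\]
Draw the $i$-th red ball at time $S_i$ and the $j$-th black ball at time $S'_j$. By the lack of memory of the exponential law, the successive colors follow~\eqref{eq:model} up to the end of the experiment.

Let $\lambda_i=\#\{j:(i,j)\in D\}$ and $\mu_j=\#\{i:(i,j)\in D\}$. A path which has left $D$ cannot return to it. Hence, almost surely,
\begin{equation}\label{eq:events}
\{Y=\rr_i\}=\{S_i<S'_{\lambda_i}<S_{i+1}\}\;,\qquad\{Y=\bb_j\}=\{S'_j<S_{\mu_j}<S'_{j+1}\}\;.
\end{equation}
The north-east boundary of $D+[0,1]^2$ is a lattice path from $(0,m')$ to $(m,0)$, with $M=m+m'$ steps. We label its step $(i,\lambda_i)\to(i+1,\lambda_i)$ by $\rr_i$ and its step $(\mu_j,j+1)\to(\mu_j,j)$ by $\bb_j$. Numbering the steps in order identifies $E$ with $\{1,\dots,M\}$, and we write $x_k$, $p_k$, $\tau_k$ accordingly. An index is called red or black according to its label. The index $1$ is $\rr_0$ and the index $M$ is $\bb_0$.

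If $(i,j)$ is the point of the boundary reached after $k$ steps, put $W_k=S_i-S'_j$. Thus
\[
W_k=\sum_{l=1}^M\varepsilon_{kl}\tau_l\;,\qquad
\varepsilon_{kl}=\begin{cases}1&\text{if $l$ is red and }l\le k\;,\\-1&\text{if $l$ is black and }l>k\;,\\0&\text{otherwise.}\end{cases}
\]
We have $W_k-W_{k-1}=\tau_k$ and $W_0<0<W_M$. Equation~\eqref{eq:events} now reads $\{Y=k\}=\{W_{k-1}<0<W_k\}$, so that
\[
F_k:=\PP(Y\le k)=\PP(W_k>0)\;.
\]
Each $F_k$ is a finite sum of path probabilities, hence a rational function of $x\in(0,\infty)^M$. Every outcome has positive probability, so $\Phi$ maps $\Delta$ into $\Delta$.

The density of $\tau_1-\tau_M$ is
\[
\phi(z)=\frac1{x_1+x_M}\exp\Big(-\frac{z^+}{x_1}-\frac{z^-}{x_M}\Big)\;.
\]
For $1\le k\le M-1$, the variable $W_k$ is the sum of $\tau_1-\tau_M$ and of an independent variable. Its density $g_k$ is therefore bounded, continuous and positive on $\R$, and it is log-concave. Define
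\begin{equation}\label{eq:gamma}
\gamma_k=g_k(0)=\E\Big[\phi\Big(-\sum_{1<l<M}\varepsilon_{kl}x_l\xi_l\Big)\Big]\;,\qquad1\le k\le M-1\;,
\end{equation}
and by convention $\gamma_0=\gamma_1$, $\gamma_M=\gamma_{M-1}$.

\begin{lemma}\label{lem:bounds}
Let $x\in\Delta$, $p=\Phi(x)$ and $\kappa=p_1p_M$.
\begin{enumerate}[(i)]
\item We have $p_k=x_k\gamma_k$ if $k$ is red, and $p_k=x_k\gamma_{k-1}$ if $k$ is black.
\item We have $x_1,x_M\ge\kappa$, $\ \kappa\le\gamma_k\le(2\kappa)^{-1}$ and $\sum_{k=1}^M|\gamma_k-\gamma_{k-1}|\le(2\kappa^2)^{-1}$.
\item If $y\in\Delta$ and $x_1,x_M,y_1,y_M\ge\delta>0$, then $\|\Phi(x)-\Phi(y)\|\le\delta^{-2}\|x-y\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $k$ is red, then $\tau_k$ is independent of $W_{k-1}$, and
\[
p_k=\E[e^{W_{k-1}/x_k};\,W_{k-1}<0]=x_kg_k(0)\;.
\]
If $k$ is black, then $\tau_k$ is independent of $W_k$, and $p_k=\E[e^{-W_k/x_k};\,W_k>0]=x_kg_{k-1}(0)$.

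(ii) Let $\beta$ be the sum of the $x_l$ over the black indices. Then
\[
p_1=\E[e^{-S'_{m'}/x_1}]=\prod_{l\text{ black}}\Big(1+\frac{x_l}{x_1}\Big)^{-1}\le\frac{x_1}{x_1+\beta}\;.
\]
In the same way $p_M=\E[e^{-S_m/x_M}]\le x_M/(x_M+1-\beta)$, which is at most $\beta$ because $x_M\le\beta$. Hence $\kappa\le x_1$, and by symmetry $\kappa\le x_M$. It follows that $\gamma_k\le\sup\phi\le(2\kappa)^{-1}$. The argument of $\phi$ in~\eqref{eq:gamma} lies between $-S_m$ and $S'_{m'}$, and $x_1+x_M\le1$. Therefore
\[
\gamma_k\ge\E[e^{-S'_{m'}/x_1}e^{-S_m/x_M}]=\kappa\;.
\]
Finally, $\phi$ is $(2\kappa^2)^{-1}$-Lipschitz, and for $2\le k\le M-1$ its arguments in $\gamma_k$ and $\gamma_{k-1}$ differ by $x_k\xi_k$. Thus $|\gamma_k-\gamma_{k-1}|\le x_k/(2\kappa^2)$.

(iii) For $x_1,x_M\ge\delta$, the derivatives of $\phi$ with respect to $x_1$ and $x_M$ are bounded in absolute value by $\delta^{-2}\{1/4+1/(2e)\}\le(2\delta^2)^{-1}$. The last quantity also bounds the Lipschitz constant in $z$. By~\eqref{eq:gamma}, $|\gamma_k(x)-\gamma_k(y)|\le\|x-y\|/(2\delta^2)$. Since $\gamma_k\le(2\delta)^{-1}$, part~(i) gives $\|\Phi(x)-\Phi(y)\|\le\{(2\delta)^{-1}+(2\delta^2)^{-1}\}\|x-y\|\le\delta^{-2}\|x-y\|$.
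\end{proof}

\subsection{The Jacobian matrix}

\begin{remark}\label{rem:signs}
The off-diagonal derivatives $\partial p_k/\partial x_l$ do not have a fixed sign. Already for paths of length $2$, the probability $p(\rr_1)=u_0v_0/\{(u_0+v_0)(u_1+v_0)\}$ is not monotone in~$v_0$.
\end{remark}

We transform the Jacobian matrix as follows. For $1\le l\le M$, set $A_{0l}=A_{Ml}=0$ and
\begin{equation}\label{eq:Q}
A_{kl}=\frac1{\gamma_k}\frac{\partial F_k}{\partial x_l}\quad(1\le k\le M-1)\;,\qquad Q_{kl}=A_{k-1,l}-A_{kl}\quad(1\le k\le M)\;.
\end{equation}
The columns of $Q$ sum to zero. The next lemma shows that $Q$ is the transpose of the generator of a Markov chain. The monotonicity behind it is of the type introduced by \citet{Efron}.

\begin{lemma}\label{lem:generator}
Let $x\in\Delta$ and $\kappa=\kappa(\Phi(x))$. Then $Q_{kl}\ge0$ for $k\ne l$. Moreover $Q_{Ml}\ge\kappa$ if $l$ is red, $Q_{1l}\ge\kappa$ if $l$ is black, and $|Q_{MM}|\le\kappa^{-1}$.
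\end{lemma}

\begin{proof}
Let $1\le k\le M-1$ and $\rho_k=g_k/g_k(0)$. We first show that
\begin{equation}\label{eq:A}
A_{kl}=\varepsilon_{kl}\,\E[\rho_k(-\varepsilon_{kl}x_l\xi)]\;.
\end{equation}
This is clear if $\varepsilon=\varepsilon_{kl}$ vanishes. Otherwise $W_k=\varepsilon x_l\xi_l+\widetilde W$, where $\widetilde W$ is independent of $\xi_l$. It contains $\tau_1$ or $\tau_M$, so it has a bounded density $\tilde g$. We differentiate $F_k=\E\int_{-\varepsilon x_l\xi_l}^\infty\tilde g$ by dominated convergence and apply~\eqref{eq:bias}:
\[
\frac{\partial F_k}{\partial x_l}=\varepsilon\,\E[\xi_l\,\tilde g(-\varepsilon x_l\xi_l)]=\varepsilon\,\E[\tilde g(-\varepsilon x_l\xi_l-\varepsilon x_l\xi)]=\varepsilon\,\E[g_k(-\varepsilon x_l\xi)]\;.
\]
This proves~\eqref{eq:A}.

Let $2\le k\le M-1$. If $k$ is red, then $g_k(z)=\E[g_{k-1}(z-\tau_k)]$. If $k$ is black, then $g_{k-1}(z)=\E[g_k(z+\tau_k)]$. In both cases~\eqref{eq:lc} shows that $g_k/g_{k-1}$ is nondecreasing. Consequently
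\[
\rho_k\le\rho_{k-1}\ \text{ on }(-\infty,0]\;,\qquad\rho_k\ge\rho_{k-1}\ \text{ on }[0,\infty)\;.
\]
If $l$ is red, the sequence $k\mapsto A_{kl}$ is thus zero for $k<l$, positive and nonincreasing for $l\le k\le M-1$, and zero for $k=M$. If $l$ is black, it is zero for $k=0$, negative and nonincreasing for $1\le k\le l-1$, and zero for $k\ge l$. In both cases its only increase is from $l-1$ to $l$. Hence $Q_{kl}\ge0$ for $k\ne l$.

Since $W_{M-1}=S_m-\tau_M$, we have $\rho_{M-1}(z)=e^{z/x_M}$ for $z\le0$. For a red index $l$, this gives
\[
Q_{Ml}=A_{M-1,l}=\frac{x_M}{x_M+x_l}\ge x_M\ge\kappa\;.
\]
Similarly $\rho_1(z)=e^{-z/x_1}$ for $z\ge0$, so $Q_{1l}=x_1/(x_1+x_l)\ge\kappa$ for a black index $l$. Finally $g_{M-1}\le1/x_M$ and $\gamma_{M-1}=p_M/x_M$, so that $|Q_{MM}|=|A_{M-1,M}|\le1/p_M\le\kappa^{-1}$.
\end{proof}

\subsection{A general result for Markov generators}

\begin{lemma}\label{lem:gap}
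Let $Q$ be an $M\times M$ matrix with nonnegative off-diagonal entries and zero column sums. Let $0<\kappa\le1$, and let $h\in\R^M$ have zero sum.
\begin{enumerate}[(i)]
\item If $Q_{1l}\ge\kappa$ for all $l>1$, then $\|h\|\le\kappa^{-1}\|Qh\|$.
\item If $Q_{1l}+Q_{Ml}\ge\kappa$ for $1<l<M$, $Q_{1M}\ge\kappa$ and $|Q_{MM}|\le\kappa^{-1}$, then $\|h\|\le3\kappa^{-3}\|Qh\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=\|Qh\|/2$ and $Q(I,l)=\sum_{k\in I}Q_{kl}$. Then $Q(I,l)\le0$ for $l\in I$ and $Q(I,l)\ge0$ for $l\notin I$. Since $Qh$ has zero sum, every set $I$ satisfies
\begin{equation}\label{eq:cut}
\sum_lh_l\,Q(I,l)=\sum_{k\in I}(Qh)_k\le\eta\;.
\end{equation}
Replacing $h$ by $-h$ if necessary, assume that $h_1\le0$, and take $I=\{l:h_l\le0\}$. All the terms on the left of~\eqref{eq:cut} are nonnegative, and $\sum_{l\notin I}h_l=\|h\|/2$. In case~(i), and in case~(ii) when $M\in I$, we have $Q(I,l)\ge\kappa$ for $l\notin I$. Hence $\kappa\|h\|/2\le\eta$, which suffices.

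In case~(ii) with $h_M>0$, the term $l=M$ gives $\kappa h_M\le\eta$. Applying~\eqref{eq:cut} to $I\cup\{M\}$ gives
\[
\kappa(\|h\|/2-h_M)-\kappa^{-1}h_M\le\eta\;.
\]
Therefore $\kappa\|h\|/2\le(2+\kappa^{-2})\eta\le3\kappa^{-2}\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}\label{sec:proof-main}

\begin{proof}[Proof for a finite design]
Lemma~\ref{lem:bounds} gives~\eqref{eq:comp} and the first inequality in~\eqref{eq:lip}.

Let $x\in\Delta$ and $\kappa=\kappa(\Phi(x))$, and note that $\kappa\le1/4$. Let $h$ have zero sum, and put $\dot p=d\Phi(x)h$ and $\dot F_k=\dot p_1+\dots+\dot p_k$. Then $\dot F_0=\dot F_M=0$ and $|\dot F_k|\le\|\dot p\|/2$. By~\eqref{eq:Q},
\[
(Qh)_k=\frac{\dot F_{k-1}}{\gamma_{k-1}}-\frac{\dot F_k}{\gamma_k}=-\frac{\dot p_k}{\gamma_k}+\dot F_{k-1}\frac{\gamma_k-\gamma_{k-1}}{\gamma_k\gamma_{k-1}}\;.
\]
With $\gamma_*=\min_k\gamma_k$, we obtain
\begin{equation}\label{eq:abel}
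\|Qh\|\le\Big(\frac1{\gamma_*}+\frac1{2\gamma_*^2}\sum_k|\gamma_k-\gamma_{k-1}|\Big)\|\dot p\|\;.
\end{equation}
By Lemma~\ref{lem:bounds}, the factor in parentheses is at most $\kappa^{-1}+\kappa^{-4}/4\le\kappa^{-4}/3$. Lemmas~\ref{lem:generator} and~\ref{lem:gap}(ii) now yield
\begin{equation}\label{eq:inverse}
\|h\|\le\kappa^{-7}\|d\Phi(x)h\|\;.
\end{equation}
In particular the differential of $\Phi$ is everywhere invertible.

By~\eqref{eq:comp}, $x_k\ge p_1p_Mp_k$ for all $k$, so the preimage of a compact subset of $\Delta$ is compact. Hadamard's theorem states that a proper $C^1$ map from a Euclidean space to itself with everywhere invertible differential is a diffeomorphism \citep[see][]{Gordon}. It applies because $\Delta$ is diffeomorphic to $\R^{M-1}$. Since $\Phi$ is rational, its inverse is analytic.

For each $\kappa>0$, the set $\{p\in\Delta:p_1p_M\ge\kappa\}$ is convex. Integrating the differential of $\Phi^{-1}$ along the segment from $p$ to $q$ and using~\eqref{eq:inverse} gives the second inequality in~\eqref{eq:lip}.
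\end{proof}

\begin{proof}[Proof for the infinite design]
Let $\Phi_m$ be the map associated with the race to $m$, and let $E_m=\{\rr_i,\bb_i:i<m\}$. For $x\in\Delta$, let $x^{(m)}$ be the normalized restriction of $x$ to $E_m$. Laws on $E_m$ are extended by zero to $E$, so $x^{(m)}\to x$ in $\ell^1$. Along almost every infinite path, the outcome of the race to $m$ equals $Y$ for all large $m$. Hence
\begin{equation}\label{eq:trunc}
\|\Phi_m(x^{(m)})-\Phi(x)\|\to0\;.
\end{equation}
We have $\Phi(x)(\rr_0)=\prod_j\{1+x(\bb_j)/x(\rr_0)\}^{-1}>0$, and likewise for $\bb_0$. Thus $\kappa(\Phi(x))>0$, and~\eqref{eq:lip} and~\eqref{eq:comp} pass to the limit. In particular $\Phi$ maps $\Delta$ into $\Delta$ and is injective.

To prove surjectivity, let $p\in\Delta$, $\kappa=\kappa(p)$ and $y^m=\Phi_m^{-1}(p^{(m)})$. Since $\kappa(p^{(m)})\ge\kappa$, the bound~\eqref{eq:comp} gives
\[
\kappa\,p(e)\le y^m(e)\le\frac{p(e)}{\kappa\,p(E_1)}\;,\qquad e\in E_m\;.
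\]
By a diagonal argument and dominated convergence, a subsequence of $(y^m)$ converges in $\ell^1$ to some $y\in\Delta$. Along this subsequence $\|y^m-y^{(m)}\|\to0$, and the coordinates $\rr_0$ and $\bb_0$ of both vectors stay bounded away from zero. Lemma~\ref{lem:bounds}(iii) gives $\|p^{(m)}-\Phi_m(y^{(m)})\|\to0$. By~\eqref{eq:trunc}, $\Phi(y)=p$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:sym}, \ref{cor:final} and~\ref{cor:hist}}\label{sec:proof-cor}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
The bijection $\Phi$ commutes with the exchange of the colors. Hence $x$ is invariant under this exchange if and only if $\Phi(x)$ is. Invariant laws of $Y$ correspond bijectively to laws of $L$, through $p(\rr_i)=p(\bb_i)=\PP(L=i)/2$. For a finite design, the resulting bijection is a diffeomorphism, as a restriction of~$\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:final}]
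The outcome $\rr_i$ gives the final composition $(i,\lambda_i)$, which is the starting point of the step $\rr_i$ of the boundary path. The outcome $\bb_j$ gives $(\mu_j,j)$, which is the end point of the step $\bb_j$. Two distinct outcomes therefore give the same composition exactly when they are a downward step followed by a rightward step.

The boundary path starts rightward, ends downward, and turns from right to down once for each maximal element of $D$. So there are $s-1$ such pairs, and they are disjoint. Given a positive law of the final composition, the compatible $p\in\Delta$ are obtained by splitting $s-1$ masses into two positive parts each. They form an open cube, to which we apply $\Phi^{-1}$. Finally, $s=1$ if and only if $D$ is a rectangle.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hist}]
Take $D=\{i+j<n\}$, so that $\sigma=m=m'=n$.

(i) Put $\ell_i=\PP(L=i)$. In a symmetric urn, $R_n$ has law $\nu$ if and only if
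\[
\ell_0=2\nu(0)\;,\qquad\ell_i+\ell_{n-i}=2\nu(i)\quad(1\le i\le n-1)\;.
\]
The positive solutions are parametrized by the free coordinates $\ell_i\in(0,2\nu(i))$, $1\le i<n/2$. The diffeomorphism found in the proof of Corollary~\ref{cor:sym} gives the first claim. The outcomes $\rr_i$ and $\bb_{n-1-i}$ correspond to the two possible draws from the state $(i,n-1-i)$. Thus
\[
\frac{w_{n-1-i}}{w_i}=\frac{\ell_i}{\ell_{n-1-i}}=\frac{\ell_i}{2\nu(i+1)-\ell_{i+1}}\;.
\]
For $1\le i<n/2-1$, both $\ell_i$ and $\ell_{i+1}$ are free, so this ratio takes all positive values.

(ii) For any process of binary choices, with $G(-1)=0$,
\[
p(\rr_i)=H(i)-G(i-1)\;,\qquad p(\bb_{n-1-i})=G(i)-H(i)\;,\qquad0\le i\le n-1\;.
\]
These formulas define a bijection between $\Delta$ and the pairs satisfying~\eqref{eq:interlace}, and this bijection commutes with the exchange of the colors. Theorem~\ref{theo:main} concludes the proof.
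\end{proof}

\subsection{Proof of Theorem~\ref{theo:estim}}\label{sec:proof-estim}

By the law of large numbers and Scheff\'e's lemma, $\|\hat p_N-p\|\to0$ almost surely. Consistency follows from~\eqref{eq:lip}.

Let $V$ be a centered binomial variable with variance $s^2$. Then $\E|V|\le\min(s,2s^2)$ and $\E[V^4]\le3s^4+s^2$. By H\"older's inequality,
\[
\E|V|\ge s^3(\E[V^4])^{-1/2}\ge\tfrac12\min(s,s^2)\;.
\]
We apply these bounds with $s^2=Np(e)\{1-p(e)\}$. Since $1-p(e)\ge\kappa(p)$, they show with~\eqref{eq:comp} that the expected $\ell^1$ error of the empirical law is of exact order $r_N$, with constants depending only on $\kappa(p)$. The distance between the empirical law and $\hat p_N$ is at most $2/(N+1)$.

On the event $\{\kappa(\hat p_N)\ge\kappa(p)/2\}$, the errors $\|\hat x_N-x\|$ and $\|\hat p_N-p\|$ are comparable by~\eqref{eq:lip}. Both are always at most $2$. By Hoeffding's inequality, the probability of the complementary event decreases exponentially in $N$, at a rate depending only on $\kappa(p)$. Since $x(\rr_0)\ge\kappa(p)^2$ by~\eqref{eq:comp}, we have $r_N\ge\kappa(p)^2N^{-1/2}$, and these error terms are negligible. This proves~(i).

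Statement~(ii) follows from the multinomial central limit theorem and the delta method. The model for $Y$ is a diffeomorphic reparametrization of the full multinomial model, whose Cram\'er--Rao bound is $\mathrm{diag}(p)-pp^\top$. \qed

\subsection{Proof of Theorem~\ref{theo:colors}}\label{sec:proof-colors}

Put $x_k=1/w_{k-1}$, normalized to have sum one, and $p_k=\PP(L=k-1)$. Assume first that $m$ is finite. The letter $C$ denotes positive constants which depend only on $d$ and on a lower bound for $p_1$.

\paragraph{Distribution of $L$.}
Let $\tau_k=x_k\xi_k$, and let $S_k=\tau_1+\dots+\tau_k$, with density $f_k$, be the time of the $k$-th draw of the first color in Rubin's construction. Let $T$ be the minimum of $d-1$ independent copies of $S_m$, associated with the other colors. Its density
\[
\psi(t)=(d-1)f_m(t)\,\PP(S_m>t)^{d-2}
\]
is log-concave, positive on $(0,\infty)$ and bounded by $(d-1)/x_1$. Put $F_k=\PP(S_k>T)$ and $\gamma_k=\int f_k\psi$, with $F_0=0$ and $\gamma_0=\gamma_1$. By symmetry, $F_k=(1-1/d)\PP(L<k)$. Since $\PP(S_{k-1}<t<S_k)=x_kf_k(t)$, we have
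\begin{equation}\label{eq:pd}
(1-1/d)\,p_k=F_k-F_{k-1}=x_k\gamma_k\;.
\end{equation}

We have $F_1=\E[e^{-T/x_1}]\le(d-1)\E[e^{-S_m/x_1}]\le(d-1)x_1$, so $x_1\ge p_1/d$. In particular $\gamma_k\le\sup\psi\le C$. Let $U_k=S_k-\tau_1$. Using Jensen's inequality, $\PP(T>S_m)=1/d$ and $\E[T]\le1$, we get
\[
\gamma_k=x_1^{-1}\E[e^{-(T-U_k)/x_1};\,T>U_k]\ge\E[e^{-T/x_1};\,T>S_m]\ge d^{-1}e^{-d/x_1}\;.
\]
Moreover $\gamma_k=\E[\chi(U_k)]$, where $\chi(t)=\E[\psi(t+\tau_1)]$ satisfies $\chi'=(\chi-\psi)/x_1$ and is therefore $C$-Lipschitz. Altogether,
\begin{equation}\label{eq:gd}
C^{-1}\le\gamma_k\le C\;,\qquad\sum_k|\gamma_k-\gamma_{k-1}|\le C\;.
\end{equation}

\paragraph{The Jacobian matrix.}
Let $\nu_k$ be the law with density $f_k\psi/\gamma_k$. For $l\le k$ and $t>0$, Equation~\eqref{eq:bias} gives
\[
e_{kl}(t):=\E[\xi_l\mid S_k=t]=\E[f_k(t-x_l\xi)]/f_k(t)\;.
\]
This function is nondecreasing by~\eqref{eq:lc}. Put $e_{kl}=0$ for $l>k$.

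We differentiate $F_k$ with respect to the occurrence of $x_l$ in each color separately. The first color contributes $\int e_{kl}f_k\psi$. Given that another specified color finishes at time $t$, the probability of $\{S_k>T\}$ has derivative $-f_k(t)\PP(S_m>t)^{d-2}$ in $t$. The other colors thus contribute $-\int e_{ml}f_k\psi$ in total. Hence
\[
A_{kl}:=\frac1{\gamma_k}\frac{\partial F_k}{\partial x_l}=\int e_{kl}\,d\nu_k-\int e_{ml}\,d\nu_k\;,\qquad1\le k,l\le m\;.
\]
Set $A_{0l}=0$ and $Q_{kl}=A_{k-1,l}-A_{kl}$. Since $A_{ml}=0$, the columns of $Q$ sum to zero.

Let $k\ge2$. By~\eqref{eq:lc}, $f_k/f_{k-1}$ is nondecreasing. So $\nu_k$ is stochastically larger than $\nu_{k-1}$, and $\int e_{ml}\,d\nu_k\ge\int e_{ml}\,d\nu_{k-1}$. For $l<k$,
\[
\int e_{kl}\,d\nu_k=\frac{\E[\xi_l\,\psi(S_{k-1}+\tau_k)]}{\gamma_k}=\int e_{k-1,l}\,d\tilde\nu\;,
\]
where $\tilde\nu$ is the probability law whose density with respect to $\nu_{k-1}$ is proportional to $\E[\psi(t+\tau_k)]/\psi(t)$. This density is nonincreasing by~\eqref{eq:lc}, so $\int e_{kl}\,d\nu_k\le\int e_{k-1,l}\,d\nu_{k-1}$. For $l>k$, both of these integrals vanish. Thus $Q_{kl}\ge0$ for $k\ge2$ and $l\ne k$.

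For $k=1$ and $l>1$, we have $Q_{1l}=\int e_{ml}\,d\nu_1=\E[\xi_lZ]$, where $Z=(f_1\psi/f_m)(S_m)/\gamma_1$. This variable has mean one, and $0\le Z\le(d-1)/(x_1\gamma_1)=d/p_1$ by~\eqref{eq:pd}. Therefore $\E[Z;\,\xi_l\le p_1/(2d)]\le1/2$, and $Q_{1l}\ge p_1/(4d)$.

\paragraph{Conclusion.}
Let $\Psi_m$ be the map $x\mapsto p$. The computation leading to~\eqref{eq:abel} applies with $\dot p=(1-1/d)\,d\Psi_m(x)h$. With~\eqref{eq:gd} and Lemma~\ref{lem:gap}(i), it gives $\|h\|\le C\|d\Psi_m(x)h\|$ for every $h$ with zero sum. By~\eqref{eq:pd} and~\eqref{eq:gd}, $\Psi_m$ is proper. As in Section~\ref{sec:proof-main}, it is a diffeomorphism of the open simplex. Integrating along segments, we get for $p=\Psi_m(x)$ and $q=\Psi_m(y)$,
\begin{equation}\label{eq:unif}
\|x-y\|\le C\|p-q\|\;,\qquad C^{-1}p_k\le x_k\le Cp_k\;,
\end{equation}
where $C$ depends only on $d$ and on a lower bound for $\min(p_1,q_1)$.

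It remains to treat $m=\infty$. Suppose that parameters $y^m$ of finite races converge in $\ell^1$ to a positive sequence $y$, along some sequence $m\to\infty$. Build all the races with the same exponential variables. Then $S_k$ and $T$ converge in $L^1$, and their limits are almost surely distinct. So each $F_k$ converges, and $\Psi_m(y^m)\to\Psi_\infty(y)$ in $\ell^1$ by Scheff\'e's lemma.

Applied to normalized restrictions, this shows that~\eqref{eq:unif} holds for $m=\infty$, which gives uniqueness. Given a positive law $p$, let $p^{(m)}$ be its normalized restriction and $y^m=\Psi_m^{-1}(p^{(m)})$. By the second part of~\eqref{eq:unif} and dominated convergence, a subsequence of $(y^m)$ converges in $\ell^1$ to a positive sequence $y$. Then $\Psi_\infty(y)=p$, which gives existence. \qed

\end{document}
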